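# THE COST OF MAXIMIZING A QUASI-CONCAVE FUNCTION WHOSE GRADIENT MAY VANISH

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $K$ be a compact convex set with interior in $R^n$, $n\ge2$, and let $f$ be differentiable and quasi-concave on $K$. If $\bar f_x$ is the gradient at $\bar x$, then

$$f(x)\ge f(\bar x)\quad\text{implies}\quad \bar f_x\,(x-\bar x)\ge0. \tag{1}$$

When $\bar f_x\ne0$, (1) confines the better points to a half-space, and Arrow's sufficient conditions for a maximum [1] rest on this. His Example C shows that the gradient can be made to vanish anywhere, by passing from $F$ to $[F-F(\bar x)]^3$. The cube, however, is a weak disguise: a third derivative, or the gradient at a neighboring point, restores the half-space. One might hope that higher derivatives and a few additional points can always replace the hypothesis $\bar f_x\neq0$. We show that they cannot, and we measure the cost of dropping it.

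Accuracy should be unaffected by increasing transformations of $f$. Let $\mu$ be volume, normalized so that $\mu(K)=1$. For $0<\delta<1$, call $\bar x$ a *$\delta$-maximum* if

$$\mu\{x\in K: f(x)>f(\bar x)\}\le\delta. \tag{2}$$

A *method* chooses $T$ points of $K$ in succession, receives a reply at each, and then names a point of $K$. Its choices are Borel functions of the earlier replies and possibly of a random seed. It *fails* if the point named is not a $\delta$-maximum. Unless otherwise stated, a reply consists of the value of $f$ and its derivatives of all orders. Only the number $T$ of evaluations is counted.

If the gradient vanishes only at maxima, we may apply (1) repeatedly at the centroid of the remaining region (Levin [12], Newman [15]). By Grünbaum's inequality [6], this needs at most

$$\lceil1.52\log_2(1/\delta)\rceil \tag{3}$$

evaluations, in any dimension.

Now let $Q$ be the class of continuous quasi-concave functions on $K$ for which no level set $\{f=c\}$, except possibly the highest, has an interior point. Take $K$ to be the unit ball. Let $N(n,\delta,\eta)$ be the least $T$ for which some method fails with probability at most $\eta$ on each $C^\infty$ member of $Q$. We shall prove

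$$N\ge n\lfloor\log_2(1/2\delta)\rfloor\qquad\text{if }\delta\le\tfrac14,\ 0\le\eta\le\eta_0(n,\delta), \tag{4}$$

$$N\ge c\,\frac{n}{\log n}\log(1/\delta)\qquad\text{if }n\ge n_0,\ \delta\le100^{-n},\ \eta\le\tfrac12, \tag{5}$$

$$N\le(2n+128n^{3/4})\lceil\log_{3/2}(1/\delta)\rceil\qquad\text{for every }\eta>0. \tag{6}$$

Here $c>0$ and $n_0$ are absolute constants, and $\eta_0$ is an explicit but very small positive number. In particular, (4) applies to all deterministic methods. For large $n$, small $\delta$, and $0<\eta\le\eta_0$, the bounds (4) and (6) differ by a factor of at most 3.5. For fixed $\eta$ a factor of order $\log n$ remains between (5) and (6). The lower bounds use only increasing transforms of strictly concave functions, while the method behind (6) is randomized and uses no derivatives.

For comparison with earlier work, put $\delta=\epsilon^n$ (see Example 3), so that (4) and (6) have order $n^2\log(1/\epsilon)$. The model of computation is that of Nemirovsky and Yudin [14]. For concave functions, Protasov [16] gave a deterministic method using $O(n^2\log n\log(1/\epsilon))$ values. Lee, Sidford, and Vempala [11] obtain an approximate separating hyperplane from $n$ membership tests, up to logarithmic factors. Tao et al. [18] show that finding the direction of a gradient to accuracy $\alpha$ takes $\Omega(n\log(1/\alpha))$ comparisons. Bound (6) has no additional logarithm, because one evaluation can enter many comparisons, and it requires neither concavity nor a Lipschitz condition.

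The closest lower bounds known to us are of order $n^2$ for comparisons [19] and $n^2/\log n$ for exact values of a convex function (Kerger [9], cited from memory). They do not allow derivatives and do not contain the factor $\log(1/\epsilon)$. They concern the error in the value of the function, whereas (4) and (5) concern (2).

Section 2 gives some examples. Section 3 turns Example C into a general device for concealing derivatives, and Sections 4 and 5 use it to prove (4) and (5). Section 6 proves (6). Section 7 states what is left open.

## 2. Some Examples

**Example 1.** Any $n$ points are zeros of a non-constant affine function $\ell$. Let $\varphi(u)=ue^{-1/u^2}$, $\varphi(0)=0$. Both $\varphi(\ell)$ and $\varphi(-\ell)$ are $C^\infty$ members of $Q$, and both have zero Taylor series at all $n$ points. Thus $n$ evaluations may not even tell on which side of a hyperplane to look. Bound (4) says that this can happen repeatedly.

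**Example 2.** Take many disjoint balls in $K$, each of measure $2\delta$. Let $f$ be a smooth radially decreasing bump on one of them and zero elsewhere. Then $f$ is quasi-concave, but a method must search the balls one by one. This is why $Q$ excludes level sets with interior.

**Example 3.** Let $f$ be continuous and concave with a maximum at $x^*$, and let $\bar x$ be an $\epsilon^n$-maximum. For $\epsilon<\epsilon'\le1$, the set $x^*+\epsilon'(K-x^*)$ has measure greater than $\epsilon^n$, so it contains a point no better than $\bar x$. Hence $\max f-f(\bar x)\le\epsilon(\max f-\min f)$.

## 3. Concealment of the Derivatives

In Sections 3–5, $K$ is the unit ball. Let $Q_0\subset Q$ consist of the functions $\varphi[F(x)]$, where $F$ is $C^\infty$ and strictly concave on $R^n$, and $\varphi$ is $C^\infty$ and strictly increasing.

A *list* is a random sequence $h_1,\dots,h_P$, of fixed length, of concave polynomials of degree at most two. We require that, for any two fixed distinct points $x,x'$ of $K$, almost surely

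$$h_p(x)\ne0,\qquad h_p(x)\ne h_p(x')\qquad(p=1,\dots,P). \tag{7}$$

The *list reply* at $x$ is the pair $(q,h_q(x))$. Here $q$ is the first index with $h_q(x)<0$, or $q=P$ if there is none. A point *misses* if some $h_p$ is negative there while

$$\mu\{x\in K:h_p(x)>0\text{ for all }p\}>\delta. \tag{8}$$

**Lemma 1.** Suppose that every deterministic method with $T$ list replies names a point which misses with probability at least $\eta_1$. Let $\eta<\eta_1$. Then every method with $T$ evaluations, randomized or not, fails with probability greater than $\eta$ on some $f\in Q_0$.

*Proof.* We construct random members $f_\lambda$ of $Q_0$, for integers $\lambda\to\infty$. Put $\Lambda=\lambda^{P+1}$, $L(u)=e^u/(1+e^u)$, and

$$F_\lambda(x)=-\frac1\Lambda\log\sum_p\exp[-\Lambda\lambda^{-p}h_p(x)]-\frac{|x|^2}{\Lambda},\qquad H_\lambda=\frac1P\sum_pL(\lambda^pF_\lambda).$$

The function $F_\lambda$ is smooth and strictly concave. On $K$ it differs from $\min_p\lambda^{-p}h_p$ by at most $(1+\log P)/\Lambda$. If no $h_p(x)$ vanishes and $(q,h_q(x))$ is the list reply, it follows that $\lambda^qF_\lambda(x)\to h_q(x)$. Therefore

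$$H_\lambda(x)\to H(x)=\frac1P\Big[\frac{q-1}{2}+L(h_q(x))\Big]. \tag{9}$$

The number $H(x)$ can be computed from the list reply. By (7), $H(x)\ne H(x')$ almost surely for fixed $x\ne x'$. Also, by Fatou's lemma applied to the set in (8), a point which misses is not a $\delta$-maximum of $F_\lambda$ once $\lambda$ is large.

For each $\lambda$, choose a compact nowhere dense set $E\subset(0,1)$ of measure greater than $1-1/\lambda$. Choose a $C^\infty$ function $\psi$ such that $\psi'>0$ off $E+\mathbb Z$ and all derivatives of $\psi$ vanish on $E+\mathbb Z$. For $\psi'$ one may take a rapidly convergent sum of bumps on the complementary intervals. Scale $\psi$ so that $|\psi|\le1/\lambda$ on $[0,\lambda+1]$. Let $\sigma$ be smooth and non-decreasing, with $\sigma(z)=0$ for $z\le0$ and $\sigma(z)=1$ for $z\ge\frac12\min E$.

Let $U$ be uniform on $[0,1]$, and let $\gamma_1,\dots,\gamma_{\lambda+1}$ be gamma variables of shape $1/\lambda$. These are to be independent of each other and of the list. Define

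$$\Phi(z)=\psi(z)+\sum_i\gamma_i\,\sigma(z-i+1),\qquad f_\lambda=\Phi(\lambda H_\lambda+U).$$

Then $f_\lambda\in Q_0$. If $z=\lambda H_\lambda(x)+U$ lies in $E+\mathbb Z$, all derivatives of $f_\lambda$ vanish at $x$, and

$$f_\lambda(x)=\psi(z)+\gamma_1+\dots+\gamma_{\lceil z\rceil}. \tag{10}$$

Write $g_a$ for the gamma density of shape $a$. For $0=t_0<t_1<\dots<t_k$ and $0=y_0<y_1<\dots<y_k$, let

$$\rho(t,y)=\prod_{j=1}^k g_{t_j-t_{j-1}}(y_j-y_{j-1}).$$

Extend $\rho$ by permuting $t$ and $y$ simultaneously, and set it equal to zero elsewhere. It is lower semicontinuous. For distinct $i_1,\dots,i_T$, the corresponding partial sums of the $\gamma$'s have joint density $\rho(i/\lambda,\cdot)$.

Now fix a deterministic method. We may assume that it never evaluates a point twice. For $y\in R^T$, let $x_1(y),\dots,x_T(y)$ be the points evaluated, and $x_{T+1}(y)$ the point named, when the replies have values $y_1,\dots,y_T$ and zero derivatives. Put $z_k(y)=\lambda H_\lambda(x_k(y))+U$. Let $Y_\lambda$ be the set of $y$ for which every $z_k(y)$, $k\le T$, lies in $E+\mathbb Z$, and $x_{T+1}(y)$ is not a $\delta$-maximum of $F_\lambda$. We claim that, given the list and $U$, the probability of failure on $f_\lambda$ is at least

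$$\int_{Y_\lambda}\rho\big(\lceil z(y)\rceil/\lambda,\;y-\psi(z(y))\big)\,dy, \tag{11}$$

where $\psi$ and $\lceil\cdot\rceil$ act on each component.

Indeed, $z_k$ depends only on $y_1,\dots,y_{k-1}$. Hence $y\mapsto y-\psi(z(y))$ is a bijection which preserves Lebesgue measure. Divide $Y_\lambda$ according to the finitely many values $i$ of $\lceil z(y)\rceil$. Pieces on which $i$ has a repeated component contribute zero. For any other piece, suppose that the vector of partial sums indexed by $i$ is the image of a point $y$ of that piece. By (10) and induction on $k$, the method then receives the values $y$ with zero derivatives, and it fails. These events are disjoint for different $i$, which proves the claim.

Fix $y$, and put $t_k(y)=H(x_k(y))$. The probability over $U$ that every $z_k$ lies in $E+\mathbb Z$ is at least $1-T/\lambda$. For almost every list, the arguments of $\rho$ in (11) tend to $(t(y),y)$ uniformly in $U$, by (9). Fatou's lemma gives

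$$\liminf_{\lambda\to\infty}\Pr(\text{failure on }f_\lambda)\ \ge\ \mathbb E\int\rho(t(y),y)\,1\{x_{T+1}(y)\text{ misses}\}\,dy. \tag{12}$$

Consider the following randomized method with list replies. At step $k$ it inquires at $x_k(y)$ and computes $t_k$ from the reply. It then draws $y_k$ from the density

$$\rho(t_1,\dots,t_k;y_1,\dots,y_k)\,/\,\rho(t_1,\dots,t_{k-1};y_1,\dots,y_{k-1}).$$

Finally it names $x_{T+1}(y)$. This is well defined unless $t_k$ equals an earlier $t_j$. For fixed $y_1,\dots,y_{k-1}$, such a tie occurs only for a null set of lists. Up to the first tie the $y$'s have a density given the list, so Tonelli's theorem shows that ties have probability zero.

The right side of (12) is thus the probability that this method misses. Averaging the hypothesis over its random choices shows that this probability is at least $\eta_1$.

The law of $f_\lambda$ does not depend on the method. If the original method is randomized, another application of Fatou's lemma, over its seed, gives the same lower limit. For large $\lambda$, some realization of $f_\lambda$ therefore has the required property. Q.E.D.

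We shall use the following standard fact twice.

(G) Let $\theta$ be a standard normal vector. Let $b_1,b_2,\dots$ be orthonormal, with $b_k$ a Borel function of $\theta\cdot b_1,\dots,\theta\cdot b_{k-1}$. Then the $\theta\cdot b_k$ are independent standard normal variables.

## 4. A Lower Bound for Deterministic or Highly Reliable Methods

**Theorem 1.** Let $\delta\le\frac14$, $J=\lfloor\log_2(1/2\delta)\rfloor$, and $\eta_0=(\delta/128n)^{(n+1)J}$. Every method with fewer than $nJ$ evaluations fails with probability greater than $\eta_0$ on some $f\in Q_0$.

*Proof.* Put $\hat x=(x,1)$ and $\tau=\delta/(16\sqrt n)$. Use the list

$$h_j(x)=\theta_j\cdot\hat x-\tau\qquad(j=1,\dots,J),$$

where the $\theta_j$ are independent standard normal vectors in $R^{n+1}$. Condition (7) holds.

Take a deterministic method with $nJ-1$ list replies. Divide its $nJ$ points, including the one named, into $J$ consecutive batches of $n$. Consider the fictitious run in which batch $j$ is answered as though the list ended at $h_j$. We define sets $K=K_0\supset K_1\supset\cdots$ along this run.

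Given $\theta_1,\dots,\theta_{j-1}$, a reply in batch $j$ depends on $\theta_j$ only through $\theta_j\cdot\hat x$. Orthogonalize as the batch proceeds. This gives a basis $b_1,\dots,b_{n+1}$ as in (G), such that the $k$th vector $\hat x$ lies in the span of $b_1,\dots,b_k$. Choose the sign of $b=b_{n+1}$ so that $b\cdot\hat x\ge0$ on at least half of $K_{j-1}$, and let

$$K_j=\{x\in K_{j-1}:b\cdot\hat x\ge2\tau\}.$$

If the slab $0\le b\cdot\hat x<2\tau$ meets $K$, the first $n$ components of the unit vector $b$ have length at least $\frac12$, because $\tau\le\frac18$. The slab then has width at most $4\tau$ and measure at most $4\tau\sqrt n$. Hence $\mu(K_j)\ge\frac12\mu(K_{j-1})-4\tau\sqrt n$, and

$$\mu(K_J)\ge2^{-J}-8\tau\sqrt n>\delta. \tag{13}$$

Let $G_j$ be the event

$$|\theta_j\cdot b_k|\le\delta/64n\quad(k\le n),\qquad\theta_j\cdot b\ge1.$$

By (G), its conditional probability exceeds $(\delta/128n)^{n+1}$. On $G_j$, the component of $\theta_j$ orthogonal to $b$ has length at most $\tau/4$, while $|\hat x|<2$ on $K$. Consequently $h_j<0$ at every point of batch $j$, and $h_j>0$ on $K_j$.

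If all the $G_j$ occur, the fictitious replies are therefore the true ones, and by (13) the point named misses. The probability of this is bounded below by a number greater than $\eta_0$ which does not depend on the method. Apply Lemma 1. Q.E.D.

## 5. A Lower Bound for a Fixed Probability of Failure

The events $G_j$ are rare. To defeat a method with probability one half, we make it satisfy many inequalities at once.

**Lemma 2.** Let $A$ be an $m\times n$ matrix of independent standard normal entries, with rows $a_i$. A deterministic procedure chooses in succession $T\ge1$ points $w$ with $|w|\le4$. At each it learns the first $i$ with $a_i\cdot w<1$, together with $a_i\cdot w$, or else learns that there is no such $i$. The probability that the latter ever happens is at most $12\sqrt{T\log(m+1)}/m$.

*Proof.* Let $\bar A$, with rows $\bar a_i$, be the conditional expectation of $A$ given all the replies. We first use an orthogonality argument from the theory of distributed estimation (see Barnes, Han, and Özgür [3]).

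Divide each reply into $m$ reports. Report $i$ is $\min(a_i\cdot w,1)$ if all earlier rows have $a_j\cdot w\ge1$, and is blank otherwise. Each report is a function of a single row and of earlier reports. By induction, the rows remain conditionally independent, and a report changes the conditional law of its own row only. The martingales which end at $\bar a_i$ and $\bar a_j$, $i\ne j$, thus start at zero and move at disjoint times. Hence $\mathbb E\,\bar a_i\cdot\bar a_j=0$.

Let $w^*$ be the first point satisfying all $m$ inequalities, or $0$ if there is none. Let $\pi$ be the probability to be bounded. With $|\cdot|$ denoting the Frobenius norm for matrices,

$$m\pi\le\mathbb E\sum_ia_i\cdot w^*=\mathbb E\sum_i\bar a_i\cdot w^*\le4\,(\mathbb E|\bar A|^2)^{1/2}. \tag{14}$$

There are $(m+1)^T$ possible sequences $\omega$ of indices in the replies, counting "none" as an index. For each $\omega$, consider the fictitious run whose $k$th reply is $(\omega_k,a_{\omega_k}\cdot w_k)$, or "none", whether or not this is the true reply. Extend the procedure and the function $\bar A$ in any Borel way to such replies. Let $V_\omega$ be $\bar A/|\bar A|$ computed from this run, with $0/0=0$.

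The run makes at most $T$ successive linear measurements of $A$, and $\langle A,V_\omega\rangle$ is one more. By (G), $\langle A,V_\omega\rangle^2$ is at most a sum of $T+1$ or fewer squares of independent standard normal variables. Hence $\mathbb E\exp(\langle A,V_\omega\rangle^2/4)\le2^{(T+1)/2}$. For $W=\max_\omega\langle A,V_\omega\rangle^2$, Jensen's inequality gives

$$\mathbb EW\le4\log\big[(m+1)^T2^{(T+1)/2}\big]\le8T\log(m+1). \tag{15}$$

The true run is one of the fictitious ones, so

$$\mathbb E|\bar A|^2=\mathbb E\langle A,\bar A\rangle\le(\mathbb E|\bar A|^2)^{1/2}(\mathbb EW)^{1/2}.$$

Together with (14) and (15), this proves the lemma. Q.E.D.

**Theorem 2.** There are constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\delta=\epsilon^n$ with $\epsilon\le1/100$, then every method with fewer than $c\,n^2\log(1/\epsilon)/\log n$ evaluations fails with probability greater than $\frac12$ on some $f\in Q_0$.

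*Proof.* Let $m=\lfloor n/10^4\rfloor$. Let $S$ be the largest integer with $4^{-S}/5>\epsilon$, so that $S\ge\frac14\log(1/\epsilon)$. We build a list in $S$ stages, starting from $z_0=0$ and $C_0=K$.

At stage $s$, call an $m\times n$ matrix $A$ *good* if its operator norm is at most $2\sqrt n$ and some $d\in C_s$ has $a_i\cdot d\ge4$ for all $i$. Let $A_s$ be a standard normal matrix conditioned to be good, and let $d_s$ be the shortest such $d$. Put

$$z_{s+1}=z_s+4^{-s}d_s/2,\qquad C_{s+1}=K\cap2\{w\in C_s:|A_sw|_\infty\le1\}. \tag{16}$$

We must check that the conditioning is mild. By induction,

$$C_s=\{w\in K:|A_{s-k}w|_\infty\le2^k,\ k=1,\dots,s\}.$$

Let $\gamma$ be the centered normal law with covariance $I/4n$. Then $\gamma(K)\ge\frac34$, and every row $a$ of a good matrix gives $a\cdot w$ variance at most 1. The Khatri–Šidák inequality [10], [17] states that $\gamma(C\cap D)\ge\gamma(C)\gamma(D)$ for a symmetric convex set $C$ and a symmetric slab $D$. It gives $\gamma(C_s)\ge\frac34(0.95)^m$. The density of $\gamma$ is at most $(2n/\pi)^{n/2}$, and the volume of $K$ is at most $(2\pi e/n)^{n/2}$. Therefore

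$$\mu(C_s)\ge5^{-n}. \tag{17}$$

Let $\beta$ be the support function of $C_s$, which is 1-Lipschitz, and let $g$ be a standard normal vector. Urysohn's inequality gives

$$\mathbb E\beta(g)\ge\mu(C_s)^{1/n}\,\mathbb E|g|\ge\sqrt n/7.$$

Gaussian concentration then gives $\Pr\{\beta(g)<\sqrt n/14\}\le e^{-n/392}$. (For these facts and the next two, see [2].) The unit sphere of $R^m$ has a $1/100$-net of at most $201^m$ points. Also, a standard normal $A$ has norm at most $2\sqrt n$ with probability tending to one.

Take a union bound over the net. For $n\ge n_0$, with probability at least $\frac12$, the norm bound holds and $\beta(A^{\mathsf T}q)\ge\sqrt n/25$ for all unit vectors $q$. By the minimax theorem, with $p$ ranging over probability vectors,

$$\max_{d\in C_s}\min_ia_i\cdot d=\min_p\beta(A^{\mathsf T}p)\ge\frac{\sqrt n}{25\sqrt m}\ge4.$$

Thus $A$ is good with probability at least $\frac12$, whatever the earlier stages.

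Write $w_s(x)=4^s(x-z_s)$, and let the $v_s$ be uniform on $K$ and independent of everything else. Stage $s$ of the list, for $s=0,\dots,S-1$, consists of

$$9-|w_s(x)-v_s|^2,\qquad\text{followed by the $m$ components of }A_sw_s(x)-\mathbf 1.$$

Condition (7) holds because $v_s$ and $A_s$ have densities given the earlier stages.

Let $D_s=z_s+4^{-s}C_s$. If $x\in D_{s+1}$, then (16) gives $w_s(x)=\frac12(d_s+w')$ with $w'\in C_s$ and $|A_sw'|_\infty\le1$. Hence $x\in D_s$, and every function of stage $s$ is positive at $x$. The entire list is therefore positive on $D_S$. By (17), $\mu(D_S)\ge(4^{-S}/5)^n>\delta$, so (8) always holds.

Take a deterministic method with $T$ list replies, and let it repeat its named point indefinitely. Let $k_s\le\infty$ be the number of its first point at which all functions of stages $0,\dots,s$ are non-negative, and put $k_{-1}=1$. Let

$$T_0=\lfloor m^2/(192^2\log(m+1))\rfloor,$$

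and call stage $s$ *short* if $k_{s-1}<\infty$ and $k_s<k_{s-1}+T_0$.

Condition on $v_s$ and the earlier stages. This determines the run up to the choice of point $k_{s-1}$. From then until point $k_s$ is reached, each reply is either already determined or is a reply of Lemma 2 at a point with $|w_s|\le4$. For an unconditioned matrix, Lemma 2 bounds the probability of a short stage by $1/16$. Conditioning on goodness raises this to at most $1/8$.

By Markov's inequality, with probability at least $\frac34$ no more than $S/2$ stages are short, and then $k_{S-1}\ge1+ST_0/2$. If $T<ST_0/2$, the point named therefore misses with probability at least $\frac34$. Apply Lemma 1. Q.E.D.

## 6. A Method Which Uses No Derivatives

We return to an arbitrary $K$. As in [11], the plan is to examine $f$ very near a random point. We first show that the normals to the level sets are usually almost constant there, uniformly over $Q$. The proof is the velocity averaging argument of Golse, Lions, Perthame, and Sentis [5], applied to a field of unit vectors in the manner of Jabin and Perthame [7].

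**Lemma 3.** Let $f\in Q$, let $Z$ be its set of maxima, and suppose that $K$ contains the open unit ball $B$. There is a Borel vector field $\nu$, of length one on $B\setminus Z$ and zero elsewhere, such that

$$f(y)\ge f(x)\quad\text{implies}\quad\nu(x)\cdot(y-x)\ge0\qquad(x,y\in K), \tag{18}$$

$$\int_{R^n}|\nu(x+h)-\nu(x)|^2dx\le C|h|^{2/5}\qquad(|h|\le1). \tag{19}$$

Here and in the proof, $C$ denotes constants depending only on $n$.

*Proof.* For $x\in B\setminus Z$, separate $x$ from the convex set $\{f>f(x)\}$. Since the level set through $x$ has no interior, this set is dense in the convex body $\{f\ge f(x)\}$, and (18) follows. By continuity of $f$, the pairs consisting of a point and a separating unit vector form a relatively closed set. The lexicographically least choice is therefore Borel.

For a unit vector $v$, let $\chi_v(x)=\operatorname{sgn}(\nu(x)\cdot v)$. By symmetry,

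$$\nu(x)=c_n\int v\,\chi_v(x)\,dv, \tag{20}$$

where $dv$ is the uniform probability on the sphere. For almost every $v$, $\chi_v\ne0$ almost everywhere in $B\setminus Z$.

Suppose $\chi_v(x)=-1$ and $y=x+sv\in B$, with $s>0$. By (18), $f(y)<f(x)$. By (18) at $y$, $\chi_v(y)\le0$. So on a line in direction $v$, the positive values precede the negative ones. The line meets $B\setminus Z$ in at most two intervals. For almost every $v$ and almost every such line, $\chi_v$ thus agrees almost everywhere with a step function having at most five jumps. Hence

$$\int|\chi_v(x+sv)-\chi_v(x)|^2dx\le Cs.$$

Apply Plancherel's theorem and average over $0\le s\le a$. Since $1-(\sin u)/u\ge\frac12$ for $|u|\ge2$, we obtain

$$\int_{|\xi\cdot v|\ge2/a}|\hat\chi_v(\xi)|^2d\xi\le Ca. \tag{21}$$

When $|\xi|\ge R$, the directions with $|\xi\cdot v|<2/a$ have measure at most $C/(aR)$. Split the Fourier transform of (20) into these directions and the others. The Cauchy–Schwarz inequality, (21), and $\|\chi_v\|_2\le C$ give

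$$\int_{|\xi|\ge R}|\hat\nu|^2d\xi\le C\Big(\frac1{aR}+a\Big).$$

Take $a=R^{-1/2}$. The left side of (19) is then at most $C(|h|^2R^2+R^{-1/2})$. Now take $R=|h|^{-4/5}$. Q.E.D.

Next we recover a linear function from approximate knowledge of the order of its values. Let $M=\lceil20n^{3/4}\rceil$, and let $e_1,\dots,e_n$ be the coordinate vectors. Let $\Pi$ be the finite set of all points $ke_j/M$ and $Me_i-ke_j$, with $k$ an integer and $|k|\le3M$. Its diameter is at most $8M$. Put $\alpha=1/(4M\sqrt n)$.

**Lemma 4.** Let $u$ be a function on $\Pi$. Suppose that, for some unknown unit vector $g$,

$$u(p')\ge u(p)\quad\text{implies}\quad g\cdot p'\ge g\cdot p-\alpha. \tag{22}$$

From at most $2n+6M+2$ values of $u$, including $u(0)$, one can compute a vector $\hat s$ with $|\hat s-s|\le1/(200n)$. Here $s$ is a positive multiple of $g$ with $|s|\ge1$.

*Proof.* Evaluate $u$ at $e_1,\dots,e_n$. Let $e_i$ give the greatest value and $e_j$ the least. Evaluate $u(-e_j)$, and let $w$ be the better of $e_i$ and $-e_j$. By (22),

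$$g\cdot w\ge|g|_\infty-2\alpha\ge\tfrac12|g|_\infty\ge1/(2\sqrt n).$$

Put $s=g/(g\cdot w)$. Then $s\cdot w=1$, $|s|_\infty\le2$, and

$$u(p')\ge u(p)\quad\text{implies}\quad s\cdot p'\ge s\cdot p-1/(2M). \tag{23}$$

Evaluate $u$ at the $6M+1$ points $kw/M$, $|k|\le3M$. These serve as one scale for all the coordinates. If $p\in\Pi$ and $|s\cdot p|\le2$, then (23) gives $u(-3w)<u(p)<u(3w)$. Knowing $u(p)$, we can therefore find $k$ with

$$u(kw/M)\le u(p)\le u((k+1)w/M).$$

By (23) again,

$$|s\cdot(Mp-kw)|\le2. \tag{24}$$

For each $l$, apply this to $p=e_l$, obtaining $k_l$. By (24), one further evaluation allows us to apply it to $p=Me_l-k_lw$, obtaining $k_l'$. Then $|M^2s_l-Mk_l-k_l'|\le2$. With $\hat s_l=(Mk_l+k_l')/M^2$, we have $|\hat s-s|\le2\sqrt n/M^2\le1/(200n)$. Q.E.D.

**Theorem 3.** For every $K$, every $0<\delta<1$, and every $\eta>0$, there is a randomized method which uses at most

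$$(2n+128n^{3/4})\lceil\log_{3/2}(1/\delta)\rceil$$

values of $f$ and fails with probability at most $\eta$ on each $f\in Q$. It uses only the order of these values.

*Proof.* Let $J=\lceil\log_{3/2}(1/\delta)\rceil$. We construct convex bodies $K=K_0\supset\dots\supset K_J$, and at the end name the best point evaluated.

Given $K_j$, choose affine coordinates in which its uniform distribution has mean zero and covariance $I$. We use three known facts about this position. First, $B\subset K_j\subset(n+1)B$ [8]. Second, every half-space bounded by a hyperplane through $0$ contains at least the fraction $1/e$ of $K_j$ [6]. Third, every one-dimensional marginal has density at most 1 ([4]; [13], Lemma 5.5).

Draw $x$ uniformly from $B/60$. Apply the procedure of Lemma 4 to $u(p)=f(x+rp)$, where $r>0$ is small enough that all these points lie in $B$. Let $b=\hat s/|\hat s|$. If the procedure breaks down or gives zero, let $b$ be any unit vector. Put

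$$K_{j+1}=\{y\in K_j:b\cdot y\ge-1/30\}.$$

In all cases, $\mu(K_{j+1})/\mu(K_j)\le1-1/e+1/30<2/3$. Thus $\mu(K_J)\le\delta$.

By (19) and Chebyshev's inequality, we can choose $r$, depending only on $n$ and $\eta/J$, so that with conditional probability at least $1-\eta/J$,

$$|\nu(x+rp)-\nu(x)|\le\alpha/(8M)\qquad\text{for all }p\in\Pi. \tag{25}$$

Suppose that (25) holds and that $x$ is not a maximum. Then (18), applied at $x+rp$, gives (22) with $g=\nu(x)$. If $y\in K_j$ and $f(y)\ge f(x)$, we have $s\cdot(y-x)\ge0$, and therefore

$$b\cdot y\ge-|x|-\frac{|\hat s-s|\,(n+2)}{|\hat s|}\ge-\frac1{60}-\frac1{60}.$$

So $y\in K_{j+1}$.

With probability at least $1-\eta$, (25) holds at every step. In that event, either a maximum has been evaluated, or every point better than the one named lies in $K_J$. In both cases the method succeeds. Finally, $2n+6M+2\le2n+128n^{3/4}$. Q.E.D.

The tolerance $\eta$ affects only the distance $r$, and not the number of evaluations. This is why Theorem 3 matches Theorem 1 even though $\eta_0$ is so small.

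## 7. A Remark on the Remaining Gaps

Theorems 1 and 3 show that $N(n,\delta,\eta)$ has exact order $n\log(1/\delta)$ for $\delta\le\frac14$ and $0<\eta\le\eta_0$. In this range, derivatives of all orders save at most a constant factor over the order of the values alone. By contrast, (3) shows that a gradient which vanishes only at maxima saves a factor of order at least $n$.

Two cases are not settled here. For $\eta=0$ we have the lower bound (4), but we give no matching deterministic method. For fixed $\eta$ we do not know whether the factor $\log n$ in (5) can be removed. It enters only through the count of index sequences in (15).
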